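# Compensating Model Errors Through the Terminal Cost of Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** A common way to combine reinforcement learning with model predictive control (MPC) is to learn only the terminal cost. With an exact model, this can give an optimal controller. This paper studies what the terminal cost can achieve when the model is wrong and the MPC problem is solved globally. We consider real analytic models with compact constraints and a strict feasibility condition. We give a necessary and sufficient condition under which a neural network terminal cost can impose any feasible assignment of input sequences to states, approximately and with high probability. Under this condition, a time-varying terminal cost brings the MPC arbitrarily close to the optimal cost of every plant with a continuous transition law on the same states and admissible inputs, however wrong the model is. With $n$ states, $m$ inputs and horizon $N$, the condition holds for generic models if $Nm<n$ and for no model if $Nm\ge n$. In the second case we exhibit an open set of models, with a terminal constraint, for which no terminal cost closes the performance gap. Compensation can be expensive: in one example, the smallest gap attainable with Lipschitz constant $L$ has exact order $1/\log L$.

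*Keywords:* Reinforcement learning, Model predictive control, Terminal cost, Plant-model mismatch, Nonlinear system

## 1. INTRODUCTION

Reinforcement learning (RL) improves a controller from closed-loop data, while model predictive control (MPC) optimizes the predictions of a model under constraints. A simple combination keeps a short-horizon MPC and learns its terminal cost (Lowrey et al., 2018). Yang and Lucia (2021) train a neural network for this purpose from the optimal values returned by the MPC solver. For a perfect model and a suitable initialization, they prove that the exact form of their update converges to the optimal value function $V^*$. They leave uncertain models to future work. In that setting, one question comes before the analysis of any update: does some terminal cost make an MPC with a wrong model optimal for the plant?

Earlier work treats model errors in two ways. The first bounds the loss when the terminal cost approximates $V^*$ (Sikchi et al., 2020; Bhardwaj et al., 2020). These bounds contain a model error term that learning does not remove. The second restores optimality through other parts of the controller. Gros and Zanon (2020) show that a wrong model can be compensated if the stage cost is replaced by a suitable function of state and input. Anand et al. (2025) characterize the models for which an MPC with terminal cost $V^*$ is optimal.

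Experiments indicate that adapting the stage cost gives gains beyond those of a learned terminal cost (Jain et al., 2021). Counting unknowns suggests the same. A terminal cost is one scalar function, evaluated at a wrongly predicted state, whereas a policy has one function for each input.

In this paper we show that the answer depends on the horizon. For analytic models with compact constraints and a strict feasibility condition, we prove the following.

1. The terminal cost can impose arbitrary feasible input sequences, approximately and with high probability, if and only if the reachable sets of the model have no overlap, in a sense defined below (Theorem 2).
2. In that case, a time-varying terminal cost gives nearly optimal performance on every plant with a continuous transition law on the same states and admissible inputs (Theorem 3). The stage cost modification of Gros and Zanon (2020) is then unnecessary, up to an arbitrarily small loss.
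3. Generic models have no overlap when $Nm<n$. Every model has overlaps when $Nm\ge n$ (Theorem 4).

Two examples mark the limits. For $Nm\ge n$ and a terminal constraint, a positive gap persists on an open set of models (Theorem 5). With two or more inputs, an arbitrarily small mismatch can cause it. For $Nm<n$, a gap of $\varepsilon$ can require a Lipschitz constant exponential in $1/\varepsilon$ (Theorem 6).

The mechanism is geometric. When $Nm<n$, the terminal states reachable from a given state form a thin surface. A terminal cost with fine structure can tell how this surface passes through a point, and so can identify the initial state. We build that structure with the Venetian blind method that Falconer (1986) used to prescribe the projections of a set. Nonlinear versions in the plane are due to Chang et al. (2023, 2026). The version needed here is proved in full.

This work concerns what a terminal cost can represent when the MPC problem is solved globally. It does not bound the size of the network or claim that a particular RL update finds it.

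## 2. BACKGROUND

This section describes the class of plants and the geometric notions used later.

### 2.1 Markov Decision Process

The plant has an infinite compact state set $\mathcal X\subset\mathbb R^n$. Its admissible input sets $\mathcal A(x)\subset\mathbb R^m$ are nonempty and compact, and depend continuously on $x$. Its transition probability $\mathcal P(\cdot|x,a)$ on $\mathcal X$ is weakly continuous in $(x,a)$. This includes continuous dynamics on $\mathcal X$ driven by i.i.d. disturbances.

For a continuous stage cost $l$, a discount factor $0<\gamma<1$ and an initial distribution $\mu$, the closed-loop cost is $J=\mathbb E\sum_{t\ge0}\gamma^tl(x_t,a_t)$. Its minimum over admissible policies is $J^*$. The optimal value functions $V^*$ and $Q^*$ are continuous, by the maximum theorem and the Banach fixed-point theorem. A telescoping sum gives, for every admissible policy,

$$J-J^*=\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q^*(x_t,a_t)-V^*(x_t)\big].\tag{1}$$

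### 2.2 Concepts and notations

Let $G$ be a smooth map from an open subset of $\mathbb R^n\times\mathbb R^d$ into $\mathbb R^q$. Its arguments $y=(x,\mathbf u)$ are called pairs.

(1) **Sets of pairs:** For a set $\mathcal S$ of pairs, $\mathcal S_x$ is its section at $x$ and $\operatorname{pr}\mathcal S$ is its projection onto the first factor. The pairs in $\mathcal S$ with $x\in X$ form $\mathcal S|_X$.

(2) **Regular pair:** A pair is regular if $\partial_{\mathbf u}G$ has rank $d$ there. The range of $\partial_{\mathbf u}G$ is then called the tangent space.

(3) **Lift:** On regular pairs, $G^{(1)}:=(G,\Pi)$, where $\Pi$ is the orthogonal projector onto the tangent space. We set $G^{(0)}=G$ and $G^{(i+1)}=(G^{(i)})^{(1)}$. All lifts are smooth and regular wherever $G$ is regular.

(4) **Overlap:** Two pairs $(x,\mathbf u)$ and $(x',\mathbf u')$ overlap if there is an analytic diffeomorphism $\psi$ from a neighbourhood $W$ of $\mathbf u$ onto a neighbourhood of $\mathbf u'$ such that $\psi(\mathbf u)=\mathbf u'$ and

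$$G(x,\mathbf v)=G(x',\psi(\mathbf v))\quad\text{for all }\mathbf v\in W.\tag{2}$$

Surfaces that merely cross or touch do not overlap.

We use one result on neural networks.

**Theorem 1 (Universal approximation).** *On a compact subset of $\mathbb R^n$, every continuous function is a uniform limit of networks with one hidden layer and tanh activation.*

*Proof.* See Leshno et al. (1993).

## 3. MPC PROBLEM FORMULATION

The controller measures the state and uses a deterministic model $f$, which need not be related to $\mathcal P$. At state $x$ and time $t$ it solves

$$\begin{aligned}
\min_{\mathbf u}\quad&\sum_{k=0}^{N-1}\gamma^kl(z_k,u_k)+\gamma^NV(z_N,t)\\
\text{s.t.}\quad&z_0=x,\quad z_{k+1}=f(z_k,u_k),\\
&g(z_k,u_k)\le0,\quad k=0,\dots,N-1,\\
&g_T(z_N)\le0.
\end{aligned}\tag{3}$$

It applies the first input of a global minimizer, with ties broken lexicographically. Only $V$ may be adapted. We omit its time argument when a single time step is considered.

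We call $\mathbf u=(u_0,\dots,u_{N-1})\in\mathbb R^d$, with $d=Nm$, a *plan*. The sum of stage costs in (3) is denoted by $c(x,\mathbf u)$ and the terminal state by $F(x,\mathbf u)$. Unless stated otherwise, regularity and overlap refer to $F$. Let $\mathcal F\subset\mathcal X\times\mathbb R^d$ be the set of feasible pairs. The pairs in its interior $\mathcal F^\circ$, relative to $\mathcal X\times\mathbb R^d$, are *strictly feasible*.

**Assumption 1.** *The set $\mathcal F$ is compact, and $f$ is real analytic on an open set containing all feasible predictions $(z_k,u_k)$. For every $x\in\mathcal X$, the set $\mathcal F^\circ_x$ is nonempty and dense in $\mathcal F_x$.*

This holds, for example, for a globally analytic model with box constraints on the inputs.

We take $\mathcal A(x)$ to be the set of first inputs of feasible plans. Assumption 1 makes it continuous in $x$. Thus $J^*$ is the best cost among all controllers whose inputs pass the constraints of (3). That the plant remains in $\mathcal X$ under these inputs is part of the setting.

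**Definition 1.** *The terminal cost is* universal *if the following holds for every Borel map $x\mapsto\bar{\mathbf u}(x)\in\mathcal F_x$, every probability measure $\mu$ on $\mathcal X$ and every $\varepsilon>0$. There is a continuous $V$ such that, on a set of states of measure at least $1-\varepsilon$, all minimizers of (3) lie within distance $\varepsilon$ of $\bar{\mathbf u}(x)$.*

One function $V$ has to serve all these states. It cannot be chosen after $x$ is measured.

## 4. PROPOSED APPROACH

### 4.1 Construction of the terminal cost

We look for a set of terminal states that every state can reach with nearly its prescribed plan, and that most states cannot reach with any other plan. The terminal cost will be small on this set and large away from it. The relevant property of the model is the following.

**Assumption 2.** *No two distinct strictly feasible pairs overlap.*

**Lemma 1.** *Under Assumptions 1 and 2, regular plans are dense in every $\mathcal F_x^\circ$, and $d<n$.*

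*Proof.* Suppose that $\partial_{\mathbf u}F(x,\cdot)$ has rank below $d$ on a nonempty open subset of $\mathcal F_x^\circ$. Near a point where this rank is largest, it is constant. The constant rank theorem gives analytic coordinates in which $F(x,\cdot)$ is independent of one coordinate. A small translation of that coordinate is an overlap of distinct pairs. Hence regular plans are dense, and $d\le n$.

If $d=n$, take a non-isolated $x\in\mathcal X$ and a regular plan in $\mathcal F^\circ_x$. For nearby $x'\ne x$, the local map $\psi=F(x',\cdot)^{-1}\circ F(x,\cdot)$ is an overlap of strictly feasible pairs. □

**Lemma 2.** *Let $F$ be analytic. If two regular pairs $y,y'$ satisfy $F^{(i)}(y)=F^{(i)}(y')$ for all $i$, then they overlap.*

*Proof.* The pairs have the same terminal state and tangent space. Choose orthonormal coordinates $(s,\tau)$, with $\tau\in\mathbb R^d$, in which this state is the origin and this space is $\{s=0\}$. The inverse function theorem gives local analytic diffeomorphisms $\mathbf u(\tau)$ and $\mathbf u'(\tau)$ such that $F(x,\mathbf u(\tau))$ and $F(x',\mathbf u'(\tau))$ both have second component $\tau$. Put

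$$\phi_i(\tau)=F^{(i)}(x,\mathbf u(\tau)),\qquad\tilde\phi_i(\tau)=F^{(i)}(x',\mathbf u'(\tau)).$$

We show by induction on $j$ that, for all $i$, these functions agree to order $j$ at zero. The case $j=0$ is the hypothesis. Let the matrix $T$ extract the component $\tau$ from $\phi_i$, and let $\Pi$ project onto the range of $\partial_\tau\phi_i$. Since $T\partial_\tau\phi_i=I$, we have

$$\partial_\tau\phi_i=\Pi T^\top(T\Pi T^\top)^{-1}.$$

The projector $\Pi$ is a component of $\phi_{i+1}$, and the same formula holds for $\tilde\phi_i$. Agreement of $\phi_{i+1}$ and $\tilde\phi_{i+1}$ to order $j$ therefore gives agreement of $\phi_i$ and $\tilde\phi_i$ to order $j+1$.

By analyticity, $\phi_0=\tilde\phi_0$ near zero. So $\psi=\mathbf u'\circ\mathbf u^{-1}$ satisfies (2). □

The lifts can thus distinguish wanted pairs from unwanted ones, but a terminal cost sees only $F$. The next lemma removes one lift at a time. Its proof adapts the gradual rotation of blinds in Falconer (1986) and Chang et al. (2023).

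**Lemma 3.** *Let $X\subset\mathbb R^n$ be compact, $\mu$ a probability measure on $\mathbb R^n$, and $G$ a smooth map into $\mathbb R^q$ with $q>d$. Let $\mathcal K,\mathcal B\subset X\times\mathbb R^d$ be compact subsets of its domain, with all pairs in $\mathcal K$ regular. Let $\mathcal O$ be a neighbourhood of $\mathcal K$ in $X\times\mathbb R^d$. Suppose that either*

*(a) all pairs in $\mathcal B$ are regular and $G^{(1)}(\mathcal K)\cap G^{(1)}(\mathcal B)=\emptyset$, or*

*(b) no pair in $\mathcal B$ is regular.*

*Then there is a constant $C$ such that, for every $\varepsilon\in(0,1)$, some compact sets $\mathcal K'\subset\mathcal O$ and $X'\subset X$ satisfy*

$$\operatorname{pr}\mathcal K'\supset\operatorname{pr}\mathcal K,\qquad\mu(X\setminus X')\le\varepsilon,\qquad\operatorname{dist}\big(G(\mathcal K'),G(\mathcal B|_{X'})\big)\ge e^{-C/\varepsilon}.\tag{4}$$

*Proof.* Fix $y_*=(x_*,\mathbf u_*)\in\mathcal K$. It suffices to prove (4) with $\operatorname{pr}\mathcal K$ replaced by a neighbourhood $X_*$ of $x_*$ in $X$ that does not depend on $\varepsilon$. Indeed, finitely many such neighbourhoods cover $\operatorname{pr}\mathcal K$. We then divide $\varepsilon$ by their number, unite the sets $\mathcal K'$ and intersect the sets $X'$.

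Put $\kappa=q-d$. Choose orthonormal coordinates $(s,\tau)\in\mathbb R^\kappa\times\mathbb R^d$ in which $G(y_*)=0$ and the tangent space at $y_*$ is $\{s=0\}$. In this proof we use maximum norms and the induced matrix norms.

*Step 1: a path of slopes.* Write $G=(G_s,G_\tau)$ and, for $D\in\mathbb R^{d\times\kappa}$,

$$\Delta(y,D)=\det\big(\partial_{\mathbf u}G_\tau(y)-D\,\partial_{\mathbf u}G_s(y)\big).$$

We claim that there are $R>0$ and a Lipschitz path $D(\lambda)$, $\lambda\in[0,1]$, with $D(0)=0$, such that

$$\lambda\mapsto\Delta(y,D(\lambda))\text{ has a zero for every }y\in\mathcal B\text{ with }|G(y)|\le R.\tag{5}$$

In case (b), the constant path works. In case (a), consider $y\in\mathcal B$ with $G(y)=0$. Its tangent space differs from $\{s=0\}$, so $\partial_{\mathbf u}G_s(y)\ne0$. This space has a complement of the form $\{\tau=\bar Ds\}$, which means that $E=\partial_{\mathbf u}G_\tau-\bar D\partial_{\mathbf u}G_s$ is invertible at $y$. For suitable vectors $\alpha,\beta$, the function

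$$\Delta(y,\bar D+\lambda\alpha\beta^\top)=\det E\,\big(1-\lambda\,\beta^\top\partial_{\mathbf u}G_s\,E^{-1}\alpha\big)$$

is affine and nonconstant in $\lambda\in\mathbb R$. Hence $\Delta(y,\cdot)$ has opposite signs at two matrices, and these signs persist near $y$.

By compactness, finitely many matrices provide both signs for all $y\in\mathcal B$ with $|G(y)|\le R$, for some $R>0$. A polygonal path from zero through these matrices satisfies (5).

Let $\ell\ge1$ be a Lipschitz constant of the path, so that also $|D(\lambda)|\le\ell$.

*Step 2: the wanted surfaces.* Solve $G_\tau(x,\mathbf u)=\tau$ near $y_*$ for $\mathbf u=\mathbf u(x,\tau)$, and put $h_x(\tau)=G_s(x,\mathbf u(x,\tau))$. Both $h_{x_*}$ and its derivative vanish at zero. We can therefore choose $0<r\le\min\{1,R/3\}$ and a compact neighbourhood $X_*$ such that

$$\mathcal O_*=\{(x,\mathbf u(x,\tau)):x\in X_*,\ |\tau|\le3r\}\subset\mathcal O,$$

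and such that, for $x\in X_*$, the function $h_x$ has Lipschitz constant $1/(2\ell)$ on $|\tau|\le3r$ and $|h_x(0)|\le r/4$. Extend $h_x$ to $\mathbb R^d$ by clipping its argument to this cube. The Lipschitz constant is unchanged.

*Step 3: the blinds.* Let $H$ be a large integer. From now on, $C$ denotes constants independent of $H$ and $x$. For $j=0,\dots,H$, put

$$D_j=D(j/H),\qquad r_j=\frac rH\Big(\frac{1+1/H}{2}\Big)^j.$$

A *screen* of level $j$ with centre $(s_c,\tau_c)$, and its *slab*, are the sets

$$\begin{aligned}
&\{|s-s_c|\le r_j,\ \ \tau=\tau_c+D_j(s-s_c)\},\\
&\{|s-s_c|\le2r_j,\ \ |\tau-\tau_c-D_j(s-s_c)|\le6\ell r_j/H\}.
\end{aligned}$$

Cut $\{|s|\le r,\ \tau=0\}$ into $H^\kappa$ screens of level zero. To pass from level $j$ to level $j+1$, cut each screen into $2^\kappa$ congruent parts, and replace each part by the screen of level $j+1$ with the same centre. At every level $j$,

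$$\sum_{\text{screens of level }j}r_j^\kappa=r^\kappa(1+1/H)^{j\kappa}\le(er)^\kappa.\tag{6}$$

Each slab lies in the slab of its parent. Indeed, $r_{j+1}\le\frac34r_j$ and $|D_{j+1}-D_j|\le\ell/H$, and the two required inequalities are

$$r_j/2+2r_{j+1}\le2r_j,\qquad(6\ell+2\ell)\,r_{j+1}/H\le6\ell r_j/H.$$

For large $H$, all slabs therefore lie in the cube of radius $2r$ about the origin. Let $\Sigma$ be the union of the screens of level $H$, and $\hat\Sigma$ the union of their slabs. The set $\hat\Sigma$ contains all points within distance $r_H/H$ of $\Sigma$. We will translate both sets by a vector $b=(b_s,b_\tau)$ with $|b|\le r/2$.

*Step 4: every wanted surface meets $\Sigma+b$.* Fix $x\in X_*$ and put $h(\tau)=h_x(\tau+b_\tau)-b_s$. Since $|h(0)|\le r$, the graph $s=h(\tau)$ meets a screen of level zero.

Suppose that it meets a screen of level $j$ at $s=\bar s$, in the part with centre $(s_c,\tau_c)$. Then $|\bar s-s_c|\le r_j/2$. The map

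$$s\mapsto h\big(\tau_c+D_{j+1}(s-s_c)\big)$$

is a contraction with factor $1/2$ and moves $\bar s$ by at most $r_j/(4H)$. Its fixed point is within $r_j/(2H)$ of $\bar s$, and hence within $r_{j+1}$ of $s_c$. So the graph meets a screen of level $j+1$.

By induction, the graph of $h_x$ meets $\Sigma+b$. The intersection has $|\tau|\le3r$, where no clipping took place. Thus the compact set $\mathcal K'=\mathcal O_*\cap G^{-1}(\Sigma+b)$ projects onto $X_*$.

*Step 5: an unwanted surface meets $\hat\Sigma+b$ for few $b$.* Fix $x\in X$. Only plans in $\mathcal B_x$ with $|G(x,\mathbf u)|\le R$ can reach $\hat\Sigma+b$. Cover them by at most $CH^d$ cubes of side $1/H$, each containing such a plan. For large $H$, the corresponding pairs lie in a fixed compact subset of the domain of $G$. By (5), each cube has an index $j$ such that $|\Delta(\cdot,D_j)|\le C/H$ throughout the cube.

Fix a cube and its index $j$. Divide it into at most $C(Hr_j)^{-d}$ subcubes of side at most $r_j$. On a subcube, $G_\tau-D_jG_s$ differs by at most $Cr_j^2\le Cr_j/H$ from an affine map whose determinant is at most $C/H$ in modulus.

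Fix also a subcube and a slab of level $j$. Suppose that $G(x,\mathbf u)-b$ lies in the slab for some $\mathbf u$ in the subcube. Then $b_s$ lies in a fixed cube of side $Cr_j$. Moreover, $b_\tau-D_jb_s$ lies within $Cr_j/H$ of a fixed parallelepiped of diameter at most $Cr_j$ and volume at most $Cr_j^d/H$. These vectors $b$ therefore occupy volume at most $Cr_j^{\kappa+d}/H$.

The slabs of level $j$ cover $\hat\Sigma$. Summing over the subcubes, over these slabs using (6), and finally over the cubes gives

$$\operatorname{vol}\{b:\ |b|\le r/2,\ G(x,\mathcal B_x)\cap(\hat\Sigma+b)\ne\emptyset\}\le C/H.\tag{7}$$

*Step 6: choice of $b$.* The set of $(x,b)$ described in (7) is compact. By Fubini's theorem, for some $b$ the states for which the intersection occurs have measure at most $C/H$. Take $H=\lceil C'/\varepsilon\rceil$ with $C'$ large. By inner regularity, the remaining states contain a compact $X'$ with $\mu(X\setminus X')\le\varepsilon$. The distance in (4) is at least $r_H/H\ge r2^{-H}/H^2$, which gives the claimed bound. □

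### 4.2 Optimality with a wrong model

**Theorem 2.** *Under Assumption 1, the terminal cost is universal if and only if Assumption 2 holds. In that case, $V$ can be chosen as a tanh network with one hidden layer.*

*Proof.* First, we prove sufficiency. By Lemma 1, $d<n$. Fix $\bar{\mathbf u}$, $\mu$ and $\varepsilon<1$. Lusin's theorem gives a compact $X_0\subset\mathcal X$ with $\mu(X_0)\ge1-\varepsilon/3$ on which $\bar{\mathbf u}$ is continuous. Define

$$\begin{aligned}
\mathcal O&=\{(x,\mathbf u)\in\mathcal F^\circ|_{X_0}\text{ regular}:\ |\mathbf u-\bar{\mathbf u}(x)|<\varepsilon\},\\
\mathcal B&=\{(x,\mathbf u)\in\mathcal F|_{X_0}:\ |\mathbf u-\bar{\mathbf u}(x)|\ge\varepsilon\}.
\end{aligned}$$

The set $\mathcal B$ is compact. The set $\mathcal O$ is open in $X_0\times\mathbb R^d$ and projects onto $X_0$, by Assumption 1 and Lemma 1. It therefore contains a compact $\mathcal K_0$ that projects onto $X_0$.

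No pair in $\mathcal O$ overlaps a pair in $\mathcal B$. Otherwise we could move the second plan slightly into $\mathcal F^\circ$ and follow it with $\psi^{-1}$, contradicting Assumption 2.

Next, we remove the non-regular pairs. Apply Lemma 3(b) to $F$, $\mathcal K_0$ and the non-regular part of $\mathcal B$, with tolerance $\varepsilon/3$. Call the resulting sets $\mathcal K_1$ and $X_1$, and let $2\eta$ be the lower bound in (4). Put

$$\begin{aligned}
\mathcal O_1&=\{y\in\mathcal O:\operatorname{dist}(F(y),F(\mathcal K_1))<\eta\},\\
\mathcal B_1&=\{y\in\mathcal B|_{X_1}:\operatorname{dist}(F(y),F(\mathcal K_1))\le\eta\}.
\end{aligned}$$

Then $\mathcal B_1$ is compact and contains only regular pairs.

The sets $\{(y,y')\in\mathcal K_1\times\mathcal B_1:F^{(i)}(y)=F^{(i)}(y')\}$ are compact and decrease with $i$. By Lemma 2, their intersection is empty. Hence one of them is empty, say for $i=i_0\ge1$.

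Now apply Lemma 3(a) successively with $G=F^{(i_0-1)},\dots,F^{(0)}$, each time with neighbourhood $\mathcal O_1$ and tolerance $\varepsilon/(3i_0)$. The sets produced by each application satisfy hypothesis (a) of the next. We obtain compact sets $\mathcal K_2\subset\mathcal O_1$ and $X_2\subset X_1$ with

$$\operatorname{pr}\mathcal K_2=X_0,\qquad\mu(X_2)\ge1-\varepsilon,\qquad F(\mathcal K_2)\cap F(\mathcal B_1|_{X_2})=\emptyset.$$

The other pairs in $\mathcal B|_{X_2}$ have terminal states outside $F(\mathcal O_1)$. So $F(\mathcal K_2)$ and $F(\mathcal B|_{X_2})$ are disjoint compact sets.

Let $\bar c=\max_{\mathcal F}|c|$. By Theorem 1, some network $V$ satisfies $\gamma^NV<1$ on the first set and $\gamma^NV>2\bar c+1$ on the second. At any $x\in X_2$, a plan from $\mathcal K_2$ has objective below $\bar c+1$, and every plan in $\mathcal B_x$ has objective above $\bar c+1$. This proves universality.

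Finally, we prove necessity. Suppose that the terminal cost is universal and that two distinct strictly feasible pairs satisfy (2). Shrink $W$ so that all plans involved are strictly feasible, and put

$$\omega(\mathbf v)=c(x,\mathbf v)-c(x',\psi(\mathbf v)).$$

If $x\ne x'$, let $\mu$ give mass $1/2$ to each state. For $\mathbf v_1\ne\mathbf v_2$ in $W$, prescribe $\mathbf v_1$ at $x$ and $\psi(\mathbf v_2)$ at $x'$. As $\varepsilon\to0$, universality gives terminal costs with minimizers $\mathbf v_1^\varepsilon$ at $x$ and $\psi(\mathbf v_2^\varepsilon)$ at $x'$, where $\mathbf v_i^\varepsilon\to\mathbf v_i$.

For small $\varepsilon$, the exchanged plans $\mathbf v_2^\varepsilon$ and $\psi(\mathbf v_1^\varepsilon)$ are feasible but are not minimizers. When we add the two resulting strict inequalities, the terminal costs cancel by (2), and

$$\omega(\mathbf v_1^\varepsilon)<\omega(\mathbf v_2^\varepsilon).\tag{8}$$

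In the limit, $\omega(\mathbf v_1)\le\omega(\mathbf v_2)$ for all $\mathbf v_1\ne\mathbf v_2$. So $\omega$ is constant, which contradicts (8).

If $x=x'$, shrink $W$ so that it is disjoint from $\psi(W)$, and let $\mu$ be concentrated at $x$. Prescribing plans in $W$ shows that $\omega<0$ on a dense subset of $W$. Prescribing plans in $\psi(W)$ shows that $\omega>0$ on a dense subset. This contradicts continuity. □

In particular, universality does not depend on the stage cost or the discount factor. We now turn to the closed loop.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For every plant as in Section 2.1, every initial distribution $\mu$ and every $\varepsilon>0$, there are tanh networks $V(\cdot,t)$, one for each time step, such that the MPC (3) achieves*

$$J\le J^*+\varepsilon.$$

*If $\mathcal P(\cdot|x,a)\le C\nu$ for a fixed constant $C$ and probability measure $\nu$, one network suffices for all time steps.*

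*Proof.* Let $\bar{\mathbf u}(x)$ be the lexicographically smallest feasible plan that minimizes $Q^*(x,u_0)$. This is a Borel map. The function $Q^*-V^*$ is bounded and uniformly continuous, and it vanishes at $(x,\bar u_0(x))$. For any given state distribution, Theorem 2 with a small enough tolerance therefore provides a network whose MPC input $a$ satisfies

$$\mathbb E[Q^*(x,a)-V^*(x)]\le(1-\gamma)\varepsilon.\tag{9}$$

The distribution of $x_t$ depends only on the networks used before time $t$. We can thus choose the networks in order, so that (9) holds at every step. Equation (1) gives the first claim.

Under the additional hypothesis, the distribution of every $x_t$ is at most $2C$ times $(\mu+\nu)/2$. Choose one network for this last distribution, with $\varepsilon/(2C)$ in place of $\varepsilon$. □

### 4.3 The role of the prediction horizon

It remains to decide when Assumption 2 holds. Let $q_\theta:\mathbb R^{n+m}\to\mathbb R^n$ be the general polynomial map of degree at most $2N(2n+1)$, with coefficient vector $\theta$.

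**Theorem 4.**

*(a) If $Nm\ge n$, the terminal cost is not universal for any problem satisfying Assumption 1.*

*(b) If $Nm<n$ and $f$ is analytic, then for Lebesgue almost every $\theta$, the model $f+q_\theta$ has no overlap of distinct pairs. For these $\theta$, whenever Assumption 1 holds, the terminal cost is universal and Theorem 3 applies.*

Thus every analytic model has arbitrarily small perturbations without overlap when $Nm<n$. The proof uses $2n+1$ test plans, in the spirit of generic observability arguments (Aeyels, 1981).

*Proof.* Part (a) follows from Lemma 1 and Theorem 2.

For (b), write $z_k(x,\mathbf u)$ for the predictions of $f+q_\theta$, and $w_k=(z_k,u_k)$. All statements refer to predictions that remain in the open domain of $f$.

First, we construct a null set of coefficients. Put $p=2n+1$. Fix a horizon $M\le N$ and rational plans $\mathbf u^1,\dots,\mathbf u^p$ of length $M$. Consider

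$$\Phi(\theta,x,x',\mathbf v^1,\dots,\mathbf v^p)=\big(z_M(x,\mathbf u^i)-z_M(x',\mathbf v^i)\big)_{i=1}^p\in\mathbb R^{pn}.$$

These predictions use a list of $2pM$ points $w_k$. Restrict $\Phi$ to the open set on which each $w_{M-1}(x,\mathbf u^i)$ differs from all other entries of the list.

By polynomial interpolation, we can vary $q_\theta$ arbitrarily at these $p$ points and keep it fixed at all the others. Hence $\partial_\theta\Phi$ is onto. The zero set of $\Phi$ is then empty or a manifold of dimension

$$\dim\theta+2n+pMm-pn\le\dim\theta-1.$$

Its projection onto $\theta$ has measure zero. The union of these projections over all $M$ and all rational plans is also null.

Next, we show that every $\theta$ with an overlap of distinct pairs belongs to this union. Let $M\le N$ be the shortest horizon with such an overlap, given by $x,x'$ and $\psi$ on a connected set $W$.

By minimality and the constant rank argument of Lemma 1, $z_k$ has rank $km$ on a dense set of plans for every $k<M$. The maps $w_k(x,\cdot)$ and $w_k(x',\psi(\cdot))$ thus have maximal rank $(k+1)m$ on $W$. In particular, $w_{M-1}(x,\cdot)$ is nonconstant, and it is not identical to any of these maps with $k<M-1$.

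It is not identical to $w_{M-1}(x',\psi(\cdot))$ either. For $M=1$, identity would make the two overlapping pairs equal. For $M>1$, it would mean that $\psi$ preserves the last input and that the states $z_{M-1}$ agree. The Jacobian of $\psi$ would then be block triangular, and fixing the last input would give an overlap of distinct pairs at horizon $M-1$.

Set $\mathbf v^i=\psi(\mathbf u^i)$. We have shown that each coincidence excluded from the domain of $\Phi$ defines a proper analytic subset of $W^p$. Some rational $(\mathbf u^1,\dots,\mathbf u^p)\in W^p$ avoids all of them. By (2), it gives a zero of $\Phi$ with the given $\theta$. □

## 5. EXAMPLES

### 5.1 A performance gap for long horizons

Theorem 4(a) concerns whole plans, while the plant receives only first inputs. The following example shows that closed-loop optimality can fail as well.

Let $f_0(x,u)=Ax+Bu$, where $A$ is invertible and $[B,AB,\dots,A^{N-1}B]$ has rank $n$. Such matrices exist whenever $Nm\ge n$. Take $l=|x|^2+|u|^2$.

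For the model $f_0$ without constraints, let $\mathbf u^\circ(x,z)$ be the cheapest plan from $x$ to $z$, and $c_0(x,z)$ its cost. They are linear and quadratic in $(x,z)$, respectively. Choose $r>0$ such that all inputs of $\mathbf u^\circ(x,z)$ have norm at most one when $|x|,|z|\le2r$. The MPC constraints are $|u_k|\le1$ and $|z_N|\le r$.

The plant is $x'=A_px+B_pa$. Its discounted linear quadratic regulator $a=-Kx$ is assumed to be stabilizing. Its value function is $x^\top Px$, and $J^*$ denotes its cost.

**Theorem 5.** *Suppose that $\Gamma=KA^{-1}B$ is not symmetric or has an eigenvalue larger than one. Then there are a finitely supported initial distribution and constants $\eta,\delta>0$ with the following property. For every continuous model $f$ within $\eta$ of $f_0$ on a fixed sufficiently large ball, the regulator uses only admissible inputs, but every terminal cost gives*

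$$J\ge J^*+\delta.$$

*The bound holds whatever inputs are applied after the first step.*

The obstruction is cyclic monotonicity (Rockafellar, 1966). A similar symmetry condition appears in linear inverse optimal control (Jameson and Kreindler, 1973).

*Proof.* There is a closed polygon $\xi_1,\dots,\xi_p,\xi_{p+1}=\xi_1$ in $\mathbb R^m$, with edges $e_i=\xi_{i+1}-\xi_i$, such that

$$\rho:=\sum_ie_i^\top(I-\Gamma)\xi_i>0.\tag{10}$$

If $\Gamma$ has an eigenvalue above one, take an eigenvector and its negative. If $\Gamma$ is not symmetric, take a fine polygon on a circle around which the field $(I-\Gamma)\xi$ has positive circulation.

Let $\mu$ be the average of the point masses at $x_i=A^{-1}B\xi_i$. Scale the polygon so that $|x_i|\le r$ and the regulator trajectories from these states stay close to zero. For small $\eta$, the plan $(-Kx,0,\dots,0)$ is then feasible along those trajectories. Below, $o(1)$ denotes terms that vanish with $\eta$, uniformly in $f$ and $V$.

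For $|x|,|z|\le r$, the model $f$ has a feasible plan from $x$ to $z$ with cost $c_0(x,z)+o(1)$. To see this, let $F_0$ be the terminal map of $f_0$. The map

$$\zeta\mapsto(F_0-F)\big(x,\mathbf u^\circ(x,z+\zeta)\big)$$

sends the ball $|\zeta|\le r$ into a concentric ball of radius $o(1)$. By Brouwer's theorem it has a fixed point, and the corresponding plan ends at $z$.

Let $\mathbf u^i$ be the MPC solution at $x_i$, with first input $a_i$ and terminal state $z^i$. Start instead from $x_{i+1}$ and replace $a_i$ by $a_i-e_i$. Under $f_0$, all later predicted states are unchanged. Therefore

$$c_0(x_{i+1},z^i)\le c(x_i,\mathbf u^i)+|x_{i+1}|^2-|x_i|^2+|a_i-e_i|^2-|a_i|^2+o(1).$$

Optimality at $x_{i+1}$ gives

$$c(x_{i+1},\mathbf u^{i+1})+\gamma^NV(z^{i+1})\le c_0(x_{i+1},z^i)+\gamma^NV(z^i)+o(1).$$

Sum both inequalities around the polygon. The terminal costs cancel. Using $\sum_i|e_i|^2=-2\sum_ie_i^\top\xi_i$, we obtain

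$$\sum_ie_i^\top(a_i+\xi_i)\le o(1).\tag{11}$$

Since $Kx_i=\Gamma\xi_i$, equations (10) and (11) give $\sum_ie_i^\top(a_i+Kx_i)\le-\rho/2$ for small $\eta$. For the unconstrained plant,

$$Q^*(x,a)-V^*(x)=(a+Kx)^\top(I+\gamma B_p^\top PB_p)(a+Kx)\ge|a+Kx|^2.$$

By the Cauchy–Schwarz inequality, the first step alone causes a loss of at least $\delta=\rho^2/(4p\sum_i|e_i|^2)$. □

Two kinds of mismatch satisfy the hypothesis. Put $S=(I+\gamma B^\top PB)^{-1}\gamma B^\top PB$, which is symmetric, positive semidefinite and nonzero.

- For any $m$, let $A_p=\lambda A$ and $B_p=B$. Then $\Gamma=\lambda S$. Since $P\succeq I$, it has an eigenvalue above one if $\lambda>1+1/(\gamma\|B\|^2)$.
- For $m\ge2$, let $A_p=A$ and $B_p=BO$, where $O$ is a rotation. Then $P$ does not depend on $O$, and $\Gamma=O^\top S$. An arbitrarily small nonzero rotation in the plane of two orthogonal eigenvectors of $S$, one with a positive eigenvalue, makes $\Gamma$ nonsymmetric.

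In both cases the regulator is stabilizing if $A$ is small enough, and scaling $A$ preserves the rank conditions. Such examples thus exist for all $n,m,N$ with $Nm\ge n$.

For $f=f_0$ exactly, a gap remains at every horizon, without the controllability condition. Take the polygon small. If all $|a_i|\le1/2$, the modified plans are themselves feasible and give (11) directly. Otherwise some $|a_i+Kx_i|$ exceeds $1/4$. Hence "almost every" cannot be replaced by "every" in Theorem 4(b), even for closed-loop performance.

### 5.2 The price of compensation for short horizons

The terminal costs of Section 4 vary on very fine scales. This cannot be avoided in general.

Let $n=3$ and $m=N=1$. Write $x=(w,p)\in\mathbb C\times\mathbb R$, and take

$$f(x,u)=(e^{\mathrm ipu}w,\ u),\qquad|u|\le1.$$

The state set consists of the origin and the two bands $X=\{|w|=1,\ 1/2\le|p|\le1\}$. The initial distribution $\mu$ is uniform on $X$. On $X$, put $\sigma=\operatorname{sign}p$ and

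$$l(x,u)=\chi(x,u):=\min\{1,\max\{0,4\sigma u/3\}\}.$$

With probability $\chi$, the plant draws its next state from $\mu$. Otherwise it moves to the origin, which is absorbing and has stage cost $(2-\gamma)/\gamma$. The Bellman equation gives, on $X$,

$$V^*=\frac1{1-\gamma},\qquad Q^*-V^*=1-\chi.\tag{12}$$

All pairs are regular. The terminal state and the tangent direction $(\mathrm ipe^{\mathrm ipu}w,1)$ determine a feasible pair. So $F^{(1)}$ is injective on $\mathcal F$, and Assumptions 1 and 2 hold.

**Theorem 6.** *In this example, let $\mathcal E(L)$ be the infimum of $J-J^*$ over terminal costs that are $L$-Lipschitz at every time step. There are $c_1,c_2>0$, depending only on $\gamma$, such that for all $L\ge2$,*

$$\frac{c_1}{\log L}\le\mathcal E(L)\le\frac{c_2}{\log L}.$$

The logarithm is the one known from planar Kakeya sets (Córdoba, 1977; Keich, 1999), and the lower bound uses Córdoba's intersection estimate.

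*Proof.* For the upper bound, apply Lemma 3(a) over $X$ with

$$\mathcal K=\{\sigma u=7/8\},\qquad\mathcal O=\{3/4<\sigma u<1\},\qquad\mathcal B=\{-1\le\sigma u\le3/4\}.$$

Use $V=L\operatorname{dist}(\cdot,F(\mathcal K'))$ at all times. If $\gamma Le^{-C/\varepsilon}>1$, every minimizer at a state in $X'$ has $\chi=1$. By (1) and (12), $J-J^*\le\varepsilon/(1-\gamma)$. For large $L$ we can take $\varepsilon=2C/\log L$. For bounded $L$, the bound $J-J^*\le1/(1-\gamma)$ suffices.

For the lower bound, consider the first time step. Write $w=e^{\mathrm i\varphi}$ and measure area in the coordinates $(\varphi,p)$, so that $X$ has area $2\pi$. Call a state *good* if its MPC input satisfies $\sigma u\ge1/2$, and *bad* otherwise. By (12), a bad state loses at least $1/3$. It suffices to bound the area of the bad states from below by a constant times $1/\log L$.

Put $\delta=1/(3L)$. For a terminal state $z=(e^{\mathrm i\vartheta},u)$ with $1/2\le|u|\le1$, define the strip

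$$\mathcal S(z)=\{(\varphi,p)\in X:\ pu<0,\ |\varphi+pu-\vartheta|\le\delta\ (\mathrm{mod}\ 2\pi)\}.$$

It has area $\delta$. Its states can come within $\delta$ of $z$ at zero stage cost, while a good state pays at least $2/3$. The terminal state $z'$ of a good state in $\mathcal S(z)$ therefore satisfies

$$\gamma V(z')\le\gamma V(z)-1/3.\tag{13}$$

Call $z$ *exposed* if at least half of $\mathcal S(z)$ is good. If no point is exposed, averaging over $\vartheta$ with $u=1$ shows that at least half of the band $p<0$ is bad, and we are done.

Otherwise, choose an exposed $z$ at which $\gamma V$ exceeds its infimum over exposed points by less than $1/3$. By (13), no good state in $\mathcal S(z)$ has an exposed terminal state. By symmetry, assume $u>0$.

An interval of $p$ of length $4\delta$ contributes at most $8\delta^2$ to the area of $\mathcal S(z)$. Hence we can select $M$ good states in $\mathcal S(z)$, with $1/(32\delta)\le M\le1/\delta$, such that $p_{j+1}-p_j\ge4\delta$. Their terminal states $z_j=(e^{\mathrm i\vartheta_j},u_j)$ have $u_j\in[-1,-1/2]$ and

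$$\vartheta_j=\vartheta+p_j(u_j-u)+\zeta_j,\qquad|\zeta_j|\le\delta.\tag{14}$$

A point of $\mathcal S(z_j)\cap\mathcal S(z_k)$ satisfies

$$|p(u_j-u_k)-(\vartheta_j-\vartheta_k)|\le2\delta.\tag{15}$$

No reduction modulo $2\pi$ is needed, because (14) bounds the left side by $2+2\delta<\pi$. Insert (14) into (15), and use $|u_j-u|\ge1$ and $|p-p_k|\le2$. This gives

$$|u_j-u_k|\ge2\delta(|j-k|-1).$$

For $|j-k|\ge2$, inequality (15) then confines $p$ to an interval of length $2/(|j-k|-1)$. In all cases, the intersection has area at most $12\delta/(1+|j-k|)$.

At least half of each $\mathcal S(z_j)$ is bad. If $\beta$ is the area of the bad states, the Cauchy–Schwarz inequality gives

$$\Big(\frac{M\delta}2\Big)^2\le\beta\int\Big(\sum_j\mathbf 1_{\mathcal S(z_j)}\Big)^2\le24\,\beta M\delta\,(1+\log M).$$

Since $M\delta\ge1/32$ and $M\le3L$, this is the required bound. □

### 5.3 A batch bioreactor

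Yang and Lucia (2021) use the Euler discretization, with unit step, of a reactor with four states $x=(X_s,S_s,P_s,V_s)$ and one feed input. For $N=1$, the terminal state is affine in $u$, with direction

$$\partial_uF=\Big(-\frac{X_s}{V_s},\ \frac{S_{in}-S_s}{V_s},\ -\frac{P_s}{V_s},\ 1\Big).$$

Its last two components are $P_s^+=P_s+vX_s-uP_s/V_s$ and $V_s^+=V_s+u$, where $v>0$. Consider an operating region that satisfies Assumption 1 and has $X_s,V_s>0$ and $P_s\ge0$.

Overlapping pairs have the same direction. Their states therefore differ by a common factor $\lambda$ in $(X_s,S_{in}-S_s,P_s,V_s)$, and have the same ratio $P_s/V_s$. Their common terminal state satisfies

$$P_s^++\frac{P_s}{V_s}V_s^+=2P_s+vX_s>0.$$

The left side is the same for both pairs, while the right side scales with $\lambda$. Hence $\lambda=1$ and the pairs coincide.

By Theorem 2, the terminal cost is universal for this model with $N=1$. By Theorem 4(a), under Assumption 1 it is not universal for any $N\ge4$, including the horizon $N=6$ used in that work. We have not decided the cases $N=2$ and $N=3$.

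## 6. CONCLUSION

For analytic models with compact constraints and a strict feasibility condition, we characterized when the terminal cost alone can impose arbitrary feasible plans on a globally solved MPC, approximately and with high probability. This is possible for generic models if $Nm<n$, and never if $Nm\ge n$. When it is possible, a time-varying terminal cost compensates model errors of any size up to an arbitrarily small loss. For longer horizons, a closed-loop gap was proved on an open set of models with a terminal constraint, though not for every model.

The examples give two reasons to adapt the stage cost or the model as well. A suitable terminal cost may not exist, and when it exists it may have to be exponentially steep. Bounds on the size of deep networks that represent these costs, and updates that learn them from closed-loop data, remain open.
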